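\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\G{\mathcal{G}}
\def\W{\mathcal{W}}
\def\DB{D_{BS}}
\def\DC{D_{cap}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Bowen's formula for invariance pressure]{Bowen's formula for invariance pressure and Pisot--Salem numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The BS invariance dimension and the induced invariance pressure of a control system are roots of Bowen's equations. We ask whether these roots, taken for the geometric potential and minimized over all invariant partitions, are Hausdorff dimensions. Fix $\beta>1$ and consider the system $x_{n+1}=\beta x_n-u_n$ on its maximal compact controlled invariant set. We prove that either root equals the Hausdorff dimension of this set, for every $d$ and every finite control range in $\Z^d$, if and only if $\beta$ is a Pisot or Salem number. For algebraic $\beta$, the supremum of either root over these control ranges is asymptotic to $d\log M(\beta)/\log\beta$ as $d\to\infty$, where $M$ is the Mahler measure. For transcendental $\beta>2$ it is already infinite when $d=3$. Finally, if $\beta>2$ is neither Pisot nor Salem, some planar system of this form has a compact set of states of Hausdorff dimension zero whose minimized BS invariance dimension is positive.
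\end{abstract}
\keywords{Control systems; Bowen's formula; BS invariance dimension; Self-similar sets; Mahler measure; Pisot and Salem numbers}
\subjclass[2020]{37C45, 37B40, 93C55, 28A80, 11R06}
\maketitle

\section{Introduction}

Bowen \cite{b79} expressed the Hausdorff dimension of a quasi-circle as the zero of a pressure function, and Ruelle \cite{r82} did the same for conformal repellers. Barreira and Schmeling \cite{bs00} later attached to every positive potential a dimension of subsets, now called the BS dimension, which solves the corresponding pressure equation. The classical theory thus contains two statements. \emph{Bowen's equation} says that a dynamically defined dimension is the zero of a pressure function. \emph{Bowen's formula} says that, for the logarithm of the expansion rate of a conformal system, this zero is the Hausdorff dimension.

For control systems, entropy measures the information needed to keep the state in a given set. This idea is due to Nair, Evans, Mareels and Moran \cite{nemm04} and to Colonius and Kawan \cite{ck09}. Invariance pressure was introduced in \cite{csc19}, and versions of dimension type were developed in \cite{hz18,whs19,zh19}. Yang, Chen, Yang and Zhou \cite{ycyz} established two Bowen's equations in this setting. Given a controlled invariant set $Q$, an invariant partition $\C$ and a positive potential $\varphi$, they showed that the induced invariance pressure $P_{inv,\varphi}(0,Q,\C)$ is the zero of the upper capacity invariance pressure of $-t\varphi$, and that the BS invariance dimension $\dim^{BS}_\C(\varphi,Z,Q)$ of a subset $Z$ is the zero of its Pesin--Pitskel invariance pressure.

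The purpose of this paper is to study the second statement: \emph{are these zeros Hausdorff dimensions?} We consider \emph{self-similar control systems}, in which the control range $U$ is finite and each $u\in U$ acts on $\R^d$ by a similarity of ratio $e^{\varphi(u)}>1$. Such a system has a maximal compact controlled invariant set $Q$. It is self-similar, and its pieces overlap exactly where the controller has a choice. A wasteful choice can inflate the zeros, so we minimize over all invariant partitions, with arbitrary Borel elements and arbitrary sampling times:
\begin{equation}\label{eq:D}
\DB(Z,Q)=\inf_\C\dim^{BS}_\C(\varphi,Z,Q),\qquad
\DC(Q)=\inf_\C P_{inv,\varphi}(0,Q,\C).
\end{equation}

There are reasons to expect a positive answer. The Hausdorff and box dimensions of a self-similar set agree, whatever the overlaps \cite{f89}. For equal ratios, Wang and Chen \cite{wc10}, building on \cite{fh09}, obtained Bowen's formula with arbitrary overlaps for a pressure that counts grid cubes. Also, in the standard settings the invariance entropy of a linear system depends only on its unstable eigenvalues \cite{ck09,ccs19}.

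Our first result bounds the error in Bowen's formula by an \emph{overlap exponent} $\kappa$ (Definition \ref{df:kappa}), whose vanishing is Feng's asymptotically weak separation condition \cite{f07}. It uses the \emph{greedy partition} $\G$, which orders $U$ and always applies the first control value that keeps the state in $Q$.

\begin{thm}\label{thm:greedy}
Let $Q$ be the maximal controlled invariant set of a self-similar control system, and let $Z\subset Q$ be non-empty. Then
\begin{gather*}
\dim_HZ\le\DB(Z,Q)\le\dim^{BS}_\G(\varphi,Z,Q)\le\dim_HZ+\kappa,\\
\DB(Q,Q)\le\DC(Q)\le P_{inv,\varphi}(0,Q,\G)\le\dim_HQ+\kappa.
\end{gather*}
\end{thm}

The main issue is whether a better partition can remove the error. We show that in general it cannot, and that for linear systems with integer controls the obstruction is arithmetic. For $\beta>1$ and a non-empty finite set $U\subset\Z^d$, consider
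\begin{equation}\label{eq:lin}
x_{n+1}=\beta x_n-u_n,\qquad x_n\in\R^d,\ u_n\in U.
\end{equation}
Here $\varphi=\log\beta$, and we write $Q_U$ for the maximal controlled invariant set. Recall that $\beta$ is a \emph{Pisot or Salem number} if it is an algebraic integer whose other conjugates lie in the closed unit disc.

\begin{thm}\label{thm:PS}
For $\beta>1$ the following are equivalent, where {\rm(2)--(5)} are required for all $d\ge1$ and all non-empty finite $U\subset\Z^d$.
\begin{enumerate}
\item $\beta$ is a Pisot or Salem number.
\item $\DB(Z,Q_U)=\dim_HZ$ for every non-empty $Z\subset Q_U$.
\item $\DC(Q_U)=\dim_HQ_U$.
\item $\DB(Q_U,Q_U)=\dim_HQ_U$.
\item $\DB(Q_U,Q_U)\le d$.
\end{enumerate}
\end{thm}

This follows from a quantitative statement. Let $M(\beta)$ be the Mahler measure of $\beta$, with $M(\beta)=\infty$ for transcendental $\beta$, and put
\[
\theta=\frac{\log M(\beta)}{\log\beta}\in[1,\infty].
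\]
Then $\theta=1$ exactly for the Pisot and Salem numbers.

\begin{thm}\label{thm:mahler}
Let $\beta>1$, and let $U$ range over the non-empty finite subsets of $\Z^d$.
\begin{enumerate}
\item The system \eqref{eq:lin} has $\kappa\le d(\theta-1)$. In particular, $\DC(Q_U)\le d\theta$.
\item There is an integer $c_\beta\ge1$, equal to $1$ if $\beta>2$, such that
\[
\sup_U\DB(Q_U,Q_U)\ge(r-1)\theta
\]
for all integers $r\ge2$ and $d\ge r+c_\beta\lceil\log_2r\rceil$.
\end{enumerate}
Consequently,
\[
\lim_{d\to\infty}\frac1d\sup_U\DB(Q_U,Q_U)=\lim_{d\to\infty}\frac1d\sup_U\DC(Q_U)=\theta.
\]
\end{thm}

In terms of entropy, the worst-case cost per coordinate of exact invariance tends to $\log M(\beta)$, whereas the eigenvalues predict $\log\beta$. For transcendental $\beta>2$ the cost is unbounded already in $\R^3$.

The dimension in which the formula first fails must depend on $\beta$, because the formula holds whenever $\beta\le1+1/d$ (Proposition \ref{prop:poly}). For $\beta>2$, however, conditions (2) and (3) of Theorem \ref{thm:PS} can be tested in the plane.

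\begin{thm}\label{thm:plane}
Let $\beta>2$ be neither a Pisot nor a Salem number, and let $Q$ be the maximal controlled invariant set of \eqref{eq:lin} for
\[
U=\{(1,0)\}\cup\{(0,j):j\in\Z,\ |j|\le m\}.
\]
If $m$ is sufficiently large, then
\begin{enumerate}
\item $\DC(Q)>\dim_HQ$;
\item there is a compact set $Z\subset Q$ with $\dim_HZ=0$ and $\DB(Z,Q)>0$.
\end{enumerate}
\end{thm}

We do not decide whether $\DB(Q_U,Q_U)=\dim_HQ_U$ always holds for $d\le2$, nor whether Bowen's formula can fail in the plane for $3/2<\beta\le2$.

The closest earlier result we know is due to Yao \cite{y26}, who answered a question of Kawan by separating strict from outer invariance entropy. That example is a nonlinear continuous-time system whose target set is designed to enforce a stored control signal. The systems \eqref{eq:lin} are linear and expanding, and the target set is determined by the system; they also exhibit this separation (Remark \ref{rem:outer}). In fractal geometry, the controlled invariant sets of a self-similar control system are Falconer's sub-self-similar sets \cite{f95}. Zhang \cite{z26} found one in $\R^9$ with different Hausdorff and box dimensions. That phenomenon cannot explain our theorems, since the two dimensions of $Q_U$ agree.

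The mechanism behind our lower bounds is as follows. Some coordinates of the initial state dictate when the other coordinates may receive a non-zero input. While a coordinate is driven, exponentially many control words lead to distinct but nearby states. During a later idle period the expansion separates these states and only one survives, so the controller must choose correctly from the start. Digit sets fibred in this way were used by Cs\"ornyei, Jordan, Pollicott, Preiss and Solomyak \cite{cjpps} to construct self-similar sets of positive area with empty interior. To obtain a bound at all scales, we let the coordinates idle in turn, as in the classical examples on dimensions of products \cite{bm45}.

Section 2 fixes the notation and gives two basic estimates. Section 3 treats the greedy partition and proves Theorem \ref{thm:greedy}. Theorems \ref{thm:PS} and \ref{thm:mahler} are proved in Section 4, and Theorem \ref{thm:plane} in Section 5.

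\section{The setup of self-similar control systems}

This section recalls the notions of \cite{ycyz} in the form needed here. We write $\N=\{0,1,\dots\}$, and intervals of time are subsets of $\N$.

A \emph{self-similar control system} is a system $x_{n+1}=F_{u_n}(x_n)$ on $\R^d$ with a finite control range $U$, in which every $F_u$ is a similarity of ratio $e^{\varphi(u)}>1$ and every sequence in $U^\N$ is allowed as a control. We call $\varphi$ the \emph{geometric potential}. Put $f_u=F_u^{-1}$. For a word $w=w_0\cdots w_{n-1}$ of length $|w|=n$, put
\[
f_w=f_{w_0}\circ\cdots\circ f_{w_{n-1}},\qquad\lambda_w=e^{-\varphi(w_0)-\cdots-\varphi(w_{n-1})}.
\]
The state at time $j$, starting from $x$ with control $w$, is denoted by $\phi(j,x,w)$. Thus $\phi(n,x,w)=f_w^{-1}(x)$.

A non-empty compact set $Q$ is \emph{controlled invariant} if each of its points can be kept in $Q$ forever, or equivalently if $Q\subset\bigcup_uf_u(Q)$. For such a set let
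\[
Q[w]=\{x:\phi(j,x,w)\in Q\text{ for }0\le j\le|w|\}\subset f_w(Q).
\]
Every controlled invariant set lies in the attractor \cite{h81} of $\{f_u\}_{u\in U}$, which is therefore the \emph{maximal} controlled invariant set. The attractor is the image of $U^\N$ under $\pi(\omega)=\lim_nf_{\omega_0\cdots\omega_{n-1}}(0)$, and we call $\omega$ a \emph{coding} of $\pi(\omega)$. When $Q$ is maximal, $Q[w]=f_w(Q)$ is the set of points having a coding that begins with $w$. For the system \eqref{eq:lin},
\[
\pi(\omega)=\sum_{n\ge0}\beta^{-n-1}\omega_n.
\]

An \emph{invariant partition} $\C=(\mathcal A,\tau,\nu)$ of $Q$ consists of a finite Borel partition $\mathcal A$ of $Q$, an integer $\tau\ge1$ and a map $\nu:\mathcal A\to U^\tau$ with $A\subset Q[\nu(A)]$ for all $A\in\mathcal A$. Its closed-loop map sends $x\in A$ to $\phi(\tau,x,\nu(A))$. The \emph{cylinder} $Q_n(x,\C)$ of length $n$ consists of the points whose closed-loop orbit visits the same elements $A_0,\dots,A_{n-1}$ as that of $x$ at steps $0,\dots,n-1$. Its control word is $w_n(x)=\nu(A_0)\cdots\nu(A_{n-1})\in U^{n\tau}$, and
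\begin{equation}\label{eq:cyl}
Q_n(x,\C)\subset Q[w_n(x)].
\end{equation}

\begin{df}[\cite{ycyz}]
For a non-empty $Z\subset Q$ let
\[
R_\C(Z,s)=\lim_{N\to\infty}\inf\sum_i\lambda_{w_{n_i}(x_i)}^s,
\]
with the infimum over all finite or countable covers of $Z$ by cylinders $Q_{n_i}(x_i,\C)$ with $n_i\ge N$. The \emph{BS invariance dimension} $\dim^{BS}_\C(\varphi,Z,Q)$ is the value of $s$ at which $R_\C(Z,s)$ jumps from $\infty$ to $0$.
\end{df}

The upper capacity invariance pressure of $-t\varphi$ is
\begin{equation}\label{eq:P}
P_{inv}(-t\varphi,Q,\C)=\limsup_{n\to\infty}\frac1{n\tau}\log\sum\lambda_{w_n(x)}^t,
\end{equation}
where the sum has one term for each cylinder of length $n$. It is strictly decreasing in $t$, and by \cite[Theorem 1.2]{ycyz} its unique zero is $P_{inv,\varphi}(0,Q,\C)$. This is the only description of the induced pressure that we need. We use the notation \eqref{eq:D} for any controlled invariant set.

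\begin{lem}\label{lem:basic}
Let $Q$ be a controlled invariant set, $\C$ an invariant partition of $Q$, and $Z\subset Q$ non-empty.
\begin{enumerate}
\item $\dim_HZ\le\dim^{BS}_\C(\varphi,Z,Q)\le P_{inv,\varphi}(0,Q,\C)$.
\item Suppose that $Z$ is compact and carries a Borel probability measure $\mu$ with $\mu(Q[w])\le C|w|^C\lambda_w^s$ for some $C>0$ and all non-empty words $w$. Then $\DB(Z,Q)\ge s$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By \eqref{eq:cyl}, a cylinder with control word $w$ has diameter at most $\lambda_w\diam Q$. This gives the first inequality. If $t>P_{inv,\varphi}(0,Q,\C)$, the sums in \eqref{eq:P} tend to zero, so $R_\C(Z,t)=0$.

(2) Let $s'<s$. Since $\lambda_w$ decays exponentially in $|w|$, we have $\mu(Q[w])\le C'\lambda_w^{s'}$ for some $C'$. By \eqref{eq:cyl}, $R_\C(Z,s')\ge1/C'$ for every $\C$.
\end{proof}

Finally, the \emph{Mahler measure} of a non-zero polynomial $h(z)=a\prod_i(z-\alpha_i)$ is $M(h)=|a|\prod_i\max\{1,|\alpha_i|\}$. It is multiplicative, and it is unchanged when the order of the coefficients is reversed. For algebraic $\beta$, the number $M(\beta)$ is the Mahler measure of its primitive minimal polynomial over $\Z$. We write $h_k$ for the coefficient of $z^k$ in $h$, and $\|h\|=\sum_k|h_k|$.

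\section{Bowen's formula for the greedy partition}

Subsection 3.1 proves Theorem \ref{thm:greedy}. Subsection 3.2 treats weakly expanding linear systems and shows that the maximality of $Q$ is needed.

\subsection{Proof of Theorem \ref{thm:greedy}}

Let $Q$ be maximal and fix a total order on $U$. The \emph{greedy partition} $\G$ has $\tau=1$. Its elements are the non-empty sets
\[
A_u=f_u(Q)\setminus\bigcup_{v<u}f_v(Q),
\]
and $\nu(A_u)=u$. This lexicographic selection of codings is familiar from greedy expansions and from Barnsley's fractal tops \cite{b05}. A word $w$ is \emph{greedy} if it is the control word of a cylinder of $\G$. That cylinder is unique, and we denote it by $G_w$.

For $0<\rho<1$ let $\W_\rho$ be the set of words with $\lambda_w\le\rho<\lambda_{w^-}$, where $w^-$ is $w$ without its last letter. Every infinite sequence has exactly one prefix in $\W_\rho$.

\begin{df}\label{df:kappa}
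With $B(x,\rho)$ denoting a closed ball, put
\begin{align*}
\mathcal N(\rho)&=\max_{x\in\R^d}\#\{f_w:w\in\W_\rho,\ f_w(Q)\cap B(x,\rho)\ne\emptyset\},\\
\mathcal N_\G(\rho)&=\max_{x\in\R^d}\#\{w\in\W_\rho\text{ greedy}:G_w\cap B(x,\rho)\ne\emptyset\}.
\end{align*}
The \emph{overlap exponent} is $\kappa=\limsup_{\rho\to0}\log\mathcal N(\rho)/\log(1/\rho)$. We define $\kappa_\G$ from $\mathcal N_\G$ in the same way.
\end{df}

Note that $\mathcal N$ counts maps, while $\mathcal N_\G$ counts words.

\begin{lem}\label{lem:inj}
Distinct greedy words give distinct maps $f_w$. Hence $\kappa_\G\le\kappa$.
\end{lem}

\begin{proof}
Suppose that $v\ne w$ are greedy and $f_v=f_w$. Then $\lambda_v=\lambda_w$, so neither word is a prefix of the other. Exchanging them if necessary, write $v=av'$ and $w=aw'$ with $v'_0<w'_0$. If $x\in G_w$, then $f_a^{-1}(x)$ lies in $A_{w'_0}$. It also lies in $f_{w'}(Q)=f_{v'}(Q)\subset f_{v'_0}(Q)$, which contradicts the definition of $A_{w'_0}$. The second assertion follows because $G_w\subset f_w(Q)$.
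\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
By Lemmas \ref{lem:basic} and \ref{lem:inj}, it is enough to prove
\begin{equation}\label{eq:kG}
\begin{aligned}
\dim^{BS}_\G(\varphi,Z,Q)&\le\dim_HZ+\kappa_\G,\\
P_{inv,\varphi}(0,Q,\G)&\le\dim_HQ+\kappa_\G.
\end{aligned}
\end{equation}
Fix $a>\kappa_\G$, and choose $C$ with $\mathcal N_\G(\rho)\le C\rho^{-a}$ for all $0<\rho<1$.

Let $s>\dim_HZ$ and $0<\epsilon<1$. Cover $Z$ by balls of radii $\rho_i<\epsilon$ with $\sum_i\rho_i^s<\epsilon$. Replace the $i$-th ball by the cylinders $G_w$, $w\in\W_{\rho_i}$, that meet it. The resulting cover of $Z$ satisfies
\[
\sum\lambda_w^{s+a}\le\sum_iC\rho_i^{-a}\rho_i^{s+a}<C\epsilon,
\]
and the least length of its cylinders tends to infinity as $\epsilon\to0$. Thus $R_\G(Z,s+a)=0$, which gives the first inequality.

Now let $s>\dim_HQ$. The upper box dimension of a self-similar set equals its Hausdorff dimension \cite{f89}, so $\W_\rho$ contains at most $C'\rho^{-s-a}$ greedy words. Put $\gamma=\max_u\lambda_u$. For every non-empty word $w$, the interval $[\lambda_w,\lambda_{w^-})$ contains a power $\gamma^k$ with $k\ge1$, and then $w\in\W_{\gamma^k}$. For $t>s+a$ we obtain
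\[
\sum_{w\text{ greedy}}\lambda_w^t\le C'\sum_{k\ge1}\gamma^{k(t-s-a)}<\infty.
\]
Hence $P_{inv}(-t\varphi,Q,\G)\le0$, and the second inequality follows.
\end{proof}

\subsection{Polytopes and non-maximal sets}

The next proposition combines a known convexity criterion (see \cite{s07}) with the multiplicity argument for piecewise affine maps \cite{b97,kr06}.

\begin{prop}\label{prop:poly}
If $1<\beta\le1+1/d$, then the system \eqref{eq:lin} has $\kappa_\G=0$. Hence $\DC(Q_U)=\dim_HQ_U$, and $\DB(Z,Q_U)=\dim_HZ$ for all non-empty $Z\subset Q_U$.
\end{prop}

\begin{proof}
The polytope $P=(\beta-1)^{-1}\operatorname{conv}U$ contains $Q_U$. Let $x\in P$. By Carath\'eodory's theorem, $(\beta-1)x$ is a convex combination of points of $U$ in which some $u$ has weight at least $1/(d+1)\ge1-1/\beta$. Then $\beta x-u\in P$. So $P$ is controlled invariant, and $Q_U=P$.

Describe $P$ by inequalities $\ell_i(x)\le b_i$, $1\le i\le q$, with linear forms $\ell_i$, and fix $n$. The greedy cylinders of length $n$ are Boolean combinations of finitely many half-spaces of the form $\{\ell_i\le b\}$. Hence there is $\delta>0$ such that a set of diameter at most $\delta$ meets at most $2^q$ of these cylinders. On each of them, the $n$-th iterate of the closed-loop map is a similarity of ratio $\beta^n$. By induction, a set of diameter at most $\delta\beta^{-jn}$ meets at most $2^{qj}$ cylinders of length $jn$. Therefore $\mathcal N_\G(\rho)\le C_n2^{qj}$ for $\beta^{-jn}\le\rho<\beta^{-(j-1)n}$, and $\kappa_\G\le q\log2/(n\log\beta)$. Let $n\to\infty$ and apply \eqref{eq:kG}.
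\end{proof}

For non-maximal sets, Bowen's formula fails even on the line with $\beta=2$.

\begin{ex}
Fix an integer $c\ge2$, and let $q=2^{c-1}$, $\beta=2$ and $U=\{-q,\dots,2q\}$. For $\mathbf k\in\{0,\dots,q-1\}^\N$ put
\[
\xi(\mathbf k)=\sum_{j\ge0}(2k_j+1)2^{-c(j+1)^2},\qquad x_n(\mathbf k)=k_n+\{2^n\xi(\mathbf k)\},
\]
where braces denote the fractional part. The $j$-th term occupies a block of $c$ binary places, which ends with a $1$ in place $c(j+1)^2$. Let $Z_n$ be the range of $x_n$, a compact set of Hausdorff dimension zero, and let $Q$ be the closure of $\bigcup_nZ_n$. Since $2x_n-x_{n+1}\in U$, the set $Q$ is controlled invariant. The gaps between the blocks tend to infinity, so $Q\setminus\bigcup_nZ_n$ consists of dyadic rationals. Hence $\dim_HQ=0$.

The fractional part of $x_n(\mathbf k)$ is not a dyadic rational. It determines $n$ through the positions of its distant blocks, and it then determines $k_n$, because the $n$-th block begins after place $n$. So no other point of $Q$ is congruent to $x_n(\mathbf k)$ modulo $1$. It follows that if $x_0(\mathbf k)\in Q[w]$ with $|w|=n$, then $\phi(j,x_0(\mathbf k),w)=x_j(\mathbf k)$ for $j\le n$, and $k_j=\lfloor(k_{j+1}+w_j)/2\rfloor$ for $j<n$. Thus $w$ and $k_n$ determine $k_0,\dots,k_{n-1}$. The image $\mu$ of the uniform Bernoulli measure under $x_0$ therefore satisfies $\mu(Q[w])\le q^{-n}$. Lemma \ref{lem:basic} gives $\DB(Q,Q)\ge c-1$.
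\end{ex}

\section{Bowen's formula and the Mahler measure}

Subsection 4.1 estimates how many scalar control words can replace a given one. Subsection 4.2 uses this estimate to prove Theorems \ref{thm:PS} and \ref{thm:mahler}.

\subsection{Counting linked words}

Write $J_m=\{-m,\dots,m\}$.

\begin{df}
Two words $v,w\in J_m^n$ are \emph{linked} if they can be extended to words $v',w'\in J_m^\ell$, for some $\ell\ge n$, such that $\sum_{k<\ell}\beta^{-k}(v'_k-w'_k)=0$.
\end{df}

It is well known that the Mahler measure governs the growth of such sums; see \cite{g62,bv20}, and \cite{lsw90} for its role as an entropy. We need an estimate that is uniform in the length of the extensions.

\begin{lem}\label{lem:lattice}
Let $h\in\R[z]$ be non-zero, $N\ge1$ and $K>0$. There is a constant $C$ with the following property. Let $n\ge1$, and let $I_0,\dots,I_{n-1}$ be real intervals of length at most $N$. As $g$ ranges over the polynomials in $\Z[z]$ with
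\[
|(hg)_k|\le K\ \text{ for all }k,\qquad(hg)_k\in I_k\ \text{ for }k<n,
\]
the vector $(g_0,\dots,g_{n-1})$ takes at most $Cn^C\big((N+\|h\|)/M(h)\big)^n$ values.
\end{lem}

\begin{proof}
Let $q=\deg h$. All constants depend only on $h$, $N$ and $K$.

Step 1. We show that $|g_k|\le C_1(k+1)^q$. Suppose that $P=(z-\alpha)G$ for complex polynomials $P$ and $G$, and that $|P_k|\le K'(k+1)^j$ for all $k$. If $|\alpha|\ge1$, then
\[
G_k=-\sum_{i\le k}\alpha^{i-k-1}P_i,\qquad\text{so}\qquad|G_k|\le K'(k+1)^{j+1}.
\]
If $|\alpha|<1$, then
\[
G_k=\sum_{i>k}\alpha^{i-k-1}P_i,\qquad\text{so}\qquad|G_k|\le K'(k+1)^j\sum_{l\ge0}|\alpha|^l(l+2)^j.
\]
Dividing $hg$ successively by the linear factors of $h$ proves the claim. In particular, we may assume from now on that $n$ is large.

Step 2. Identify $\R^n$ with $\R[z]/(z^n-2)$ through the basis $1,z,\dots,z^{n-1}$, and let $H$ be multiplication by $h$. Its eigenvalues are the numbers $h(\zeta)$ with $\zeta^n=2$. If $\alpha_1,\dots,\alpha_q$ are the roots of $h$, then for large $n$
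\[
|\det H|=|h_q|^n\prod_{i=1}^q|\alpha_i^n-2|\ge2^{-q}M(h)^n.
\]
Let $Y$ be the union of the disjoint cubes $(g_0,\dots,g_{n-1})+[0,1)^n$ over the vectors to be counted, and let $y\in Y$. For $q\le k<n$ we have $(Hy)_k=\sum_ih_iy_{k-i}$. This number lies in $I_k+\sum_ih_i[0,1]$, an interval of length at most $N+\|h\|$. For $k<q$, Step 1 gives $|(Hy)_k|\le C_2n^q$. Hence
\[
2^{-q}M(h)^n\operatorname{vol}(Y)\le\operatorname{vol}(HY)\le(2C_2n^q)^q(N+\|h\|)^{n-q}.
\]
Since $\operatorname{vol}(Y)$ is the number of vectors, the lemma follows.
\end{proof}

For an integer $N\ge1$, let $\mathcal T_n(N)$ be the set of words $v\in\Z^n$ for which the trajectory
\begin{equation}\label{eq:track}
y_0=0,\qquad y_{k+1}=\beta y_k-v_k\quad(0\le k<n)
\end{equation}
stays in the real interval $[0,N)$. There are exactly $N$ choices at each step. Thus $\#\mathcal T_n(N)=N^n$, and the prefix of length $k$ of a uniformly random element is uniform in $\mathcal T_k(N)$. Also $\mathcal T_n(N)\subset J_m^n$ if $m\ge\beta N$.

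\begin{prop}\label{prop:link}
Let $\beta>1$.
\begin{enumerate}
\item If $0<s<\theta$, there are $m$ and $C\ge1$ such that, for all $n$ and all $w\in J_m^n$, the proportion of words in $J_m^n$ linked to $w$ is at most $C\beta^{-sn}$.
\item If $0<s<\theta-1$, there is $N$ such that for every $m\ge\beta N$ the following holds with some $C\ge1$. For all $n$ and all $w\in J_m^n$, the proportion of words in $\mathcal T_n(N)$ linked to $w$ is at most $C\beta^{-sn}$.
\end{enumerate}
\end{prop}

\begin{proof}
If $\beta$ is transcendental, linked words are equal. It then suffices to take $2m+1\ge\beta^s$ in (1) and $N\ge\beta^s$ in (2).

Let $\beta$ be algebraic, and let $p\in\Z[z]$ be the primitive minimal polynomial of $1/\beta$, so that $M(p)=\beta^\theta$. Suppose that $v$ is linked to $w$, and put $P(z)=\sum_k(v'_k-w'_k)z^k$. By Gauss's lemma, $P=pg$ with $g\in\Z[z]$. The word $v$ is determined by $w$ and $(g_0,\dots,g_{n-1})$.

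For (1), take $h=p$, $N=2m+1$, $K=2m$ and $I_k=[-m-w_k,m-w_k]$.

For (2), take $h=p/(1-\beta z)\in\R[z]$, so that $M(h)=\beta^{\theta-1}$. Since $P(1/\beta)=0$,
\[
(hg)_k=\sum_{i\le k}\beta^{k-i}P_i=-\sum_{i>k}\beta^{k-i}P_i.
\]
The last expression has modulus at most $K=2m/(\beta-1)$. For $k<n$ the middle expression equals $-y_{k+1}-\sum_{i\le k}\beta^{k-i}w_i$, with $y_{k+1}$ as in \eqref{eq:track}. It therefore lies in an interval $I_k$ of length $N$ that depends only on $w$.

In both cases the total number of words is $N^n$, so Lemma \ref{lem:lattice} bounds the proportion by
\[
Cn^C\left(\frac{1+\|h\|/N}{M(h)}\right)^n.
\]
In both cases $M(h)>\beta^s$, and it suffices to choose $N$ with $1+\|h\|/N<M(h)\beta^{-s}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:PS} and \ref{thm:mahler}}

We first show that a few coordinates are enough to impose an arbitrary schedule on the controller.

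\begin{lem}\label{lem:marker}
For $\beta>1$ there is an integer $c_\beta\ge1$, equal to $1$ if $\beta>2$, with the following property. For each $r\ge2$ there are a finite set $E\subset\Z^{c_\beta\lceil\log_2r\rceil}$ and a map $\iota:E\to\Z/r\Z$ such that every sequence in $(\Z/r\Z)^\N$ has the form $(\iota(a_n))_n$, where $a\in E^\N$ is the only coding of $\sum_n\beta^{-n-1}a_n$ in $E^\N$.
\end{lem}

\begin{proof}
It suffices to treat $r=2$. For general $r$ we then take the product of $\lceil\log_2r\rceil$ copies of $E$, and map the tuples of labels onto $\Z/r\Z$.

If $\beta>2$, take $E=\{0,1\}$, for which all codings are unique. Otherwise choose $L$ with $\beta(1-\beta^{-L})>1$ and put $c_\beta=2L$. Let $E$ be the standard basis $\{e_{i,l}:i\in\Z/2\Z,\ l\in\Z/L\Z\}$ of $\Z^{2L}$, and let $\iota(e_{i,l})=i$. Given $(i_n)_n$, put $a_n=e_{i_n,\,n\bmod L}$. A vector $e\in E$ other than $a_0$ occurs in $a$ only at positive times, and these differ by multiples of $L$. So the $e$-coordinate of $\sum_n\beta^{-n-1}a_n$ is at most $\beta^{-2}/(1-\beta^{-L})<\beta^{-1}$. A coding that began with $e$ would make this coordinate at least $\beta^{-1}$. Hence every coding begins with $a_0$, and the same argument applies to each shift of $a$.
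\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mahler}]
(1) We may assume that $\beta$ is algebraic, of degree $q$. We use Garsia's separation argument \cite{g62}. Let $K\ge1$ bound the moduli of the coordinates of the vectors in $U-U$. Suppose that $P\in\Z[z]$ has degree less than $n$ and coefficients of modulus at most $K$, and that $P(\beta)\ne0$. Its resultant with the minimal polynomial of $\beta$ is a non-zero integer, so
\[
1\le|P(\beta)|\,(nK)^{q-1}(M(\beta)/\beta)^{n-1}.
\]
For $w\in U^n$ we have $f_w(x)=\beta^{-n}(x+b_w)$ with $b_w=\sum_{k<n}\beta^{n-1-k}w_k$. Distinct vectors $b_w$ are therefore at distance at least $\delta_n=(nK)^{1-q}\beta^{-(\theta-1)(n-1)}\le1$. If $\beta^{-n}\le\rho<\beta^{1-n}$, then $\W_\rho=U^n$, and the vectors $b_w$ for which $f_w(Q_U)$ meets a given ball of radius $\rho$ form a set of diameter at most $\diam Q_U+2\beta$. Hence $\mathcal N(\rho)\le C\delta_n^{-d}$, and $\kappa\le d(\theta-1)$. Theorem \ref{thm:greedy} now gives $\DC(Q_U)\le d\theta$.

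(2) Fix $0<s<\theta$. Take $m$ and $C$ from Proposition \ref{prop:link}(1), and $E$ and $\iota$ from Lemma \ref{lem:marker}. Since we can add zero coordinates, we may assume that $d=r+c_\beta\lceil\log_2r\rceil$. Index the coordinates of $J_m^r$ by $\Z/r\Z$, and put
\[
U=\{(e,v)\in E\times J_m^r:v^{\iota(e)}=0\}.
\]

Step 1. We construct a measure on $Q_U$. Put $T_0=0$. Given $T_j$, choose $T_{j+1}\ge2T_j+1$ so large that
\begin{equation}\label{eq:drain}
\Big|\sum_{n<T_j}\beta^{-n-1}c_n\Big|>\frac{2m}{\beta-1}\beta^{-T_{j+1}}
\end{equation}
whenever all $c_n\in J_{2m}$ and the sum is non-zero. This is possible because there are only finitely many such sums. Let $i_n=j\bmod r$ for $n\in[T_j,T_{j+1})$, and let $a\in E^\N$ be the sequence that Lemma \ref{lem:marker} gives for $(i_n)_n$. We say that coordinate $i$ is \emph{idle} at time $n$ if $i=i_n$, and \emph{driven} otherwise. Set $v_n^i=0$ when $i$ is idle at time $n$, and choose all other $v_n^i$ independently and uniformly in $J_m$. Let $\mu$ be the distribution of the point
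\[
x=\sum_{n\ge0}\beta^{-n-1}(a_n,v_n)\in Q_U.
\]

Step 2. We examine an arbitrary coding of $x$. By the choice of $a$, it has the form $(a_n,v'_n)_n$. By the definition of $U$, the differences $c_n^i=v_n^i-(v'_n)^i$ vanish when $i$ is idle at time $n$. Moreover $\sum_n\beta^{-n-1}c_n^i=0$. For $i=j\bmod r$ we get
\[
\Big|\sum_{n<T_j}\beta^{-n-1}c^i_n\Big|=\Big|\sum_{n\ge T_{j+1}}\beta^{-n-1}c^i_n\Big|\le\frac{2m}{\beta-1}\beta^{-T_{j+1}},
\]
so the left-hand side is zero by \eqref{eq:drain}. Every maximal interval $I$ of times at which $i$ is driven is finite and ends just before such a time $T_j$. Subtracting consecutive identities for the same $i$, we obtain
\begin{equation}\label{eq:block}
\sum_{n\in I}\beta^{-n-1}c_n^i=0
\end{equation}
for each of these intervals.

Step 3. We estimate $\mu(Q_U[w])$ for $w\in U^n$, $n\ge1$. Write $w^i\in J_m^n$ for the $i$-th of the last $r$ coordinates of $w$. If $x\in Q_U[w]$, then $x$ has a coding that begins with $w$. By \eqref{eq:block}, for each pair $(i,I)$ as above with $I\cap[0,n)\ne\emptyset$, the restrictions of $v^i$ and $w^i$ to $I\cap[0,n)$ are linked. For fixed $w$ these events are independent, and each has probability at most $C\beta^{-s\#(I\cap[0,n))}$.

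Exactly $r-1$ coordinates are driven at each time, so the cardinalities $\#(I\cap[0,n))$ add up to $(r-1)n$. Since $T_j\ge2^j-1$, there are at most $r(1+\log_2n)$ pairs. Therefore
\begin{equation}\label{eq:mass}
\mu(Q_U[w])\le C^{r(1+\log_2n)}\beta^{-(r-1)sn}.
\end{equation}
Lemma \ref{lem:basic}(2) yields $\DB(Q_U,Q_U)\ge(r-1)s$. Letting $s\to\theta$ proves (2).

For the limits, combine (1), the inequality $\DB(Q_U,Q_U)\le\DC(Q_U)$, and (2) with $r=d-c_\beta\lceil\log_2d\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PS}]
If (1) holds, then $\theta=1$, so $\kappa=0$ by Theorem \ref{thm:mahler}. Theorem \ref{thm:greedy} then gives (2) and (3). Each of these implies (4), since $\dim_HQ_U\le\DB(Q_U,Q_U)\le\DC(Q_U)$, and (4) implies (5). Finally, (5) and the limit in Theorem \ref{thm:mahler} give $\theta\le1$, which is (1).
\end{proof}

\begin{ex}
Let $\beta=11/5$ and $U=\{(0,0,j),(1,j,0):j\in J_5\}\subset\Z^3$. This is the system above with $r=2$ and $m=5$. A non-zero integer polynomial that vanishes at $5/11$ has leading coefficient divisible by $11$, so linked words over $J_5$ are equal. We may thus take $\beta^s=11$ and $C=1$ in \eqref{eq:mass}. Since $(11/5)^3<11$,
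\[
\DB(Q_U,Q_U)\ge\frac{\log11}{\log(11/5)}>3.
\]
\end{ex}

\begin{rem}\label{rem:outer}
(1) At the price of one more dimension, the sets in Theorem \ref{thm:mahler}(2) can be taken to be the closures of their interiors. Replace $U$ by $(U\times\{0\})\cup\{1,\dots,\lceil\beta\rceil\}^{d+1}$. The new attractor contains a cube, so by self-similarity its interior is dense in it. Points of $Q_U\times\{0\}$ acquire no new codings, so \eqref{eq:mass} remains true.

(2) Cover $Q_U$ by $O(\epsilon^{-d}\beta^{dn})$ balls of radius $\epsilon\beta^{-n}$ centred in $Q_U$. Codings of the centres keep all points of $Q_U$ within distance $\epsilon$ of $Q_U$ for $n$ steps. Hence the outer invariance entropy of $Q_U$ is at most $d\log\beta$. By \eqref{eq:mass}, the number of control words needed to remain exactly in $Q_U$ has exponential growth rate at least $(r-1)s\log\beta$. For every $\beta$ that is neither Pisot nor Salem, the second rate is larger for suitable $r$ and $s$.
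\end{rem}

\section{Bowen's formula in the plane}

The two subsections below prove the two parts of Theorem \ref{thm:plane}. Throughout, $\beta>2$, $\theta>1$, $U=\{(1,0)\}\cup(\{0\}\times J_m)$ and $Q=Q_U$.

For $V\subset\N$ put $z_V=\sum_{n\notin V}\beta^{-n-1}$. The map $V\mapsto z_V$ is injective because $\beta>2$. So every coding of a point $(z_V,y)\in Q$ has the letter $(1,0)$ at the times outside $V$, and letters in $\{0\}\times J_m$ at the times in $V$. Its second coordinates form a sequence $v\in J_m^\N$ that vanishes outside $V$ and satisfies $\sum_n\beta^{-n-1}v_n=y$. Since $Q$ lies in the product of the Cantor set $\{z_V:V\subset\N\}$ and an interval,
\begin{equation}\label{eq:dimQ}
\dim_HQ\le1+\log_\beta2.
\end{equation}

\subsection{The zero of the upper capacity invariance pressure}

\begin{proof}[Proof of Theorem \ref{thm:plane}(1)]
For $V\subset[0,n)$ put
\[
\Lambda_m(V)=\Big\{\sum_{k\in V}\beta^{-k-1}v_k:v_k\in J_m\Big\},
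\]
and let $\Gamma_n=\{(z_V,y):V\subset[0,n),\ y\in\Lambda_m(V)\}\subset Q$. Every coding of a point of $\Gamma_n$ equals $(1,0)$ from time $n$ on. Hence each set $Q[w]$ with $|w|=n$ contains at most one point of $\Gamma_n$. By \eqref{eq:cyl} and \eqref{eq:P}, every invariant partition $\C=(\mathcal A,\tau,\nu)$ satisfies
\begin{equation}\label{eq:Gamma}
P_{inv,\varphi}(0,Q,\C)\ge\limsup_{n\to\infty}\frac{\log_\beta\#\Gamma_{n\tau}}{n\tau}.
\end{equation}

If $\beta$ is transcendental, then $\#\Gamma_n\ge(2m+1)^n$. By \eqref{eq:dimQ} it suffices to have $2m+1>2\beta$.

Let $\beta$ be algebraic of degree $q$, and fix $1<s<\theta$. Words with equal sums are linked, so Proposition \ref{prop:link}(1) gives $m_0$ and $C$ with $\#\Lambda_{m_0}([0,n))\ge C^{-1}\beta^{sn}$. Choose $L>q$ with $(q/L)\log_\beta2<s-1$. The numbers $1,\beta^{-1},\dots,\beta^{1-q}$ form a basis of $\mathbb Q(\beta)$ over $\mathbb Q$. Hence there is an integer $c\ge1$ such that, for all large $m$, the following inclusion of sumsets holds:
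\[
c\sum_{i<L}\beta^{-i}J_{m_0}\subset\sum_{i<q}\beta^{-i}J_m.
\]
Let $n$ be a multiple of $L$, and divide $[0,n)$ into consecutive blocks of length $L$. If $V$ contains the first $q$ times of each block, then applying the inclusion in each block gives $c\Lambda_{m_0}([0,n))\subset\Lambda_m(V)$. There are $2^{(1-q/L)n}$ such sets $V$, so $\#\Gamma_n\ge C^{-1}2^{(1-q/L)n}\beta^{sn}$. By \eqref{eq:Gamma} and \eqref{eq:dimQ},
\[
\DC(Q)\ge s+(1-q/L)\log_\beta2>\dim_HQ.\qedhere
\]
\end{proof}

\subsection{A zero-dimensional set of positive BS invariance dimension}

Only one coordinate can now be driven, and no information is demanded while it is idle. We therefore replace the long idle periods by periods that separate competing trajectories and still contain driven times of positive density.

Put $K=2m/(\beta-1)$, and choose an integer $L\ge1$ with $\beta^{L-1}>2K$. Define two partial maps of $\R$ by
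\begin{align*}
\Phi_0(t)&=\beta^Lt&&\text{if }|\beta t|<1/2,\\
\Phi_1(t)&=\beta^{L-1}(\beta t+c)&&\text{if }c\in\Z\text{ and }|\beta t+c|<1/2.
\end{align*}
The integer $c$ is unique when it exists. The map $\Phi_1$ extends $\Phi_0$, and both maps fix $0$.

\begin{lem}\label{lem:kill}
For every finite set $\Delta\subset\R$ there is a word $\epsilon_1\cdots\epsilon_l$ over $\{0,1\}$, in which each $0$ is immediately followed by a $1$, such that $\Phi_{\epsilon_l}\circ\cdots\circ\Phi_{\epsilon_1}$ is undefined or zero at every point of $\Delta$.
\end{lem}

\begin{proof}
We use induction on the number of non-zero points of $\Delta$. If there are none, take the empty word. Otherwise pick a non-zero $t\in\Delta$, and let $i\ge0$ be least with $|\beta^{iL+1}t|\ge1/2$. Then $\Phi_1^i(t)=\beta^{iL}t$, and $\Phi_0$ is undefined at this point. So the image of $\Delta$ under the partial map $\Phi_1\circ\Phi_0\circ\Phi_1^i$ has fewer non-zero points than $\Delta$. Follow the word $1^i01$ by a word that works for this image.
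\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}(2)]
Fix $0<s<\theta-1$, and take $N$ from Proposition \ref{prop:link}(2). Let $m\ge\beta N$, and let $C$ be the corresponding constant.

Step 1. We construct $Z$. Put $S_0=0$. Given $S_j$, let $T_j=(j+2)(S_j+1)$ and $I_j=[S_j,T_j)$. Let $\epsilon_1\cdots\epsilon_l$ be the word that Lemma \ref{lem:kill} gives for
\[
\Delta_j=\Big\{\sum_{k<T_j-S_j}\beta^kc_k:c_k\in J_{2m}\Big\}.
\]
Put $S_{j+1}=T_j+lL$, and divide $[T_j,S_{j+1})$ into consecutive \emph{segments} of length $L$, of types $\epsilon_1,\dots,\epsilon_l$. Let $V$ consist of all the intervals $I_j$ and the first time of every segment of type $1$.

Define a random sequence $v\in J_m^\N$ by the following independent choices. On $I_j$ it is uniform in $\mathcal T_{T_j-S_j}(N)$. At the first time of a segment of type $1$ it is uniform in $\{0,1\}$. Outside $V$ it is zero. Let $Z\subset Q$ be the compact set of possible values of
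\[
x=\Big(z_V,\ \sum_{n\ge0}\beta^{-n-1}v_n\Big),
\]
and let $\mu$ be the distribution of $x$.

By \eqref{eq:track}, the sum $\sum_{n\in I_j}\beta^{-n-1}v_n$ lies in $(-N\beta^{-T_j},0]$. The sum over $n\ge T_j$ has modulus at most $K\beta^{-T_j}/2$. Thus $Z$ is covered by $(2m+1)^{S_j}$ sets of diameter at most $(N+K)\beta^{-T_j}$. Since $S_j/T_j\to0$, we have $\dim_HZ=0$.

Step 2. Let $v'$ be the sequence of second coordinates of any coding of $x$. It vanishes outside $V$. Put
\[
t_n=\sum_{k<n}\beta^{n-1-k}(v_k-v'_k)=-\sum_{k\ge n}\beta^{n-1-k}(v_k-v'_k).
\]
Then $|t_n|\le K$ and $t_{n+1}=\beta t_n+v_n-v'_n$. If a segment starts at time $k$, then $t_{k+L}=\beta^{L-1}t_{k+1}$, so the choice of $L$ gives
\begin{equation}\label{eq:forced}
|\beta t_k+v_k-v'_k|<1/2.
\end{equation}
If the segment has type $0$, then also $v_k=v'_k=0$. Thus, for a segment of type $\epsilon$, the value $\Phi_\epsilon(t_k)$ is defined and equals $t_{k+L}$.

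If $t_{S_j}=0$, then $t_{T_j}\in\Delta_j$, and Lemma \ref{lem:kill} gives $t_{S_{j+1}}=0$. Since $t_0=0$, all the $t_{S_j}$ vanish. Therefore
\begin{equation}\label{eq:merge}
\sum_{S_j\le k<S_{j+1}}\beta^{-k}(v_k-v'_k)=0\qquad\text{for all }j.
\end{equation}

Step 3. Fix $w\in U^n$, $n\ge1$, and let $\bar w\in J_m^n$ be its sequence of second coordinates. If $x\in Q[w]$, we may take $v'$ to begin with $\bar w$. This imposes the following conditions on $v$.
\begin{itemize}
\item For each $j$ with $S_j<n$, the restrictions of $v$ and $\bar w$ to $I_j\cap[0,n)$ are linked, by \eqref{eq:merge}. Given the earlier digits, this has probability at most $C\beta^{-s\#(I_j\cap[0,n))}$.
\item For each segment of type $1$ that starts at a time $k<n$, inequality \eqref{eq:forced} holds with $v'_k=\bar w_k$. Here $t_k$ is determined by $\bar w$ and $v_0,\dots,v_{k-1}$. Given the earlier digits, this has probability at most $1/2$.
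\end{itemize}
Let $n_1$ be the number of times before $n$ in $\bigcup_jI_j$, and let $n_2$ be the number of segments of type $1$ that start before $n$. At most $n_2+1$ segments of type $0$ start before $n$, so $n\le n_1+(2n_2+1)L$. Since $S_j\ge2^j-1$, at most $1+\log_2n$ of the intervals $I_j$ meet $[0,n)$. Conditioning in the order of time, we obtain
\[
\mu(Q[w])\le C^{1+\log_2n}\beta^{-sn_1}2^{-n_2}\le C^{1+\log_2n}\beta^{-\sigma(n-L)},
\]
where $\sigma=\min\{s,(\log_\beta2)/(2L)\}$. By Lemma \ref{lem:basic}(2), $\DB(Z,Q)\ge\sigma>0$.
\end{proof}

\end{document}
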